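# Strong Convergence with Bounded 2-Variation for Equilibrium Problems and Fixed Point Problems in Hilbert Spaces: the Logarithmic Memory Threshold of Hybrid Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We seek a common solution of a pseudomonotone equilibrium problem of Lipschitz type and a fixed point problem for a quasi-nonexpansive mapping in a real Hilbert space. The Ishikawa subgradient extragradient method converges strongly for this problem, but we show that no uniform bound on its oscillations exists. We replace its anchoring step by a projection onto $O(\log k)$ half-spaces at iteration $k$. If a common solution exists, the new iterates converge strongly to the one nearest to the starting point. Their 2-variation is at most $\kappa D$, where $D$ is the initial distance to the solution set and $\kappa>1$ can be prescribed arbitrarily. No error bound is assumed, and weak continuity and demiclosedness are relaxed to conditions in the norm topology. For deterministic methods converging to the nearest solution, neither the exponent 2 nor the limiting constant 1 can be improved. Among deterministic hybrid projection methods, even those that aggregate their constraints, logarithmically many half-spaces are necessary for such a bound.

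**Keywords:** equilibria; quasi-nonexpansive mapping; strong convergence; 2-variation; hybrid projection method; lower bounds.

**Mathematics Subject Classification:** 47J25; 65K15; 90C33; 90C60.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex set in a real Hilbert space $\mathbb H$, and $f$ is a real bifunction vanishing on the diagonal. The equilibrium problem [1] reads

$$\text{find } p\in C \text{ such that } f(p,y)\ge0\quad\forall y\in C. \tag{1.1}$$

We write $Sol(C,f)$ for its solution set. Given also a mapping $T$ and a point $x^g$, we wish to compute the point of $\Omega=Sol(C,f)\cap Fix(T)$ nearest to $x^g$. Put $D=\operatorname{dist}(x^g,\Omega)$.

Hieu [2] treated this problem by combining the subgradient extragradient method [3, 4] with Halpern's iteration. Duc, Thanh, Huyen and Dinh [5] introduced self-adaptive step sizes and an Ishikawa step. From the extragradient point $z^k$ they compute

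$$
\begin{aligned}
t^k&=\lambda_kx^g+(1-\lambda_k)z^k,\qquad u^k=\mu_kx^k+(1-\mu_k)Tx^k,\\
x^{k+1}&=\alpha_ku^k+\beta_kz^k+\gamma_kTt^k.
\end{aligned}\tag{1.2}
$$

Their main theorem gives $x^k\to P_\Omega(x^g)$ when $\Omega\neq\emptyset$ and the following conditions hold. The bifunction is weakly continuous, pseudomonotone, of Lipschitz type, and convex and subdifferentiable in its second argument. The mapping $T$ is quasi-nonexpansive, and $I-T$ is demiclosed at zero.

That theorem is qualitative. Rates in norm are known for related methods under additional error bounds: see Pang [6] for Haugazeau's method and Barros et al. [7] for Halpern's method. Without an error bound, convergence can be arbitrarily slow [6]. For Halpern-type iterations of nonexpansive mappings one then has rates of metastability [8, 9]. A stronger kind of information is a uniform bound on the number of $\varepsilon$-jumps [10]. Stronger again is a bound on the 2-variation, which is familiar for linear ergodic averages [11, 12].

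One known method has such a bound. The shrinking projection method [13] retains every constraint it generates, and therefore satisfies

$$\|x^k-x^j\|^2\le\|x^k-x^g\|^2-\|x^j-x^g\|^2\qquad(j<k).\tag{1.3}$$

Its $k$th subproblem has a number of constraints proportional to $k$. At the other extreme, the hybrid method of Haugazeau [14, 15] uses two constraints, but guarantees (1.3) only for $k=j+1$.

In this paper we strengthen the theorem of [5] to a 2-variation inequality, for a modified algorithm, and we determine how much memory a hybrid method needs for this purpose.

- Theorem 1 gives strong convergence and 2-variation at most $\kappa D$, for any prescribed $\kappa>1$, with $O(\log k)$ half-spaces. Its hypotheses are weaker than those of [5]. The bound does not depend on the dimension, the Lipschitz-type constants or any modulus of continuity.
- Example 1 shows that the algorithm has to be modified: (1.2) admits no uniform bound on its jumps, even on the real line.
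- Theorem 2 shows that the exponent 2 and the limiting constant 1 are optimal for deterministic methods that converge to $P_\Omega(x^g)$.
- Theorem 3 and Corollary 3 show that, for $B\ge12$, a deterministic hybrid method can guarantee at most $BD^2/\varepsilon^2$ jumps with order $\log k/\log B$ half-spaces, and that this order is necessary.

The extragradient steps and the step size rule are those of [5]. Inequality (1.3), and its use to avoid weak continuity assumptions, belong to the theory of shrinking projections. Our rule for discarding half-spaces adapts the smooth histograms of Braverman and Ostrovsky [16], which were devised for data streams. To our knowledge, the variation bound with logarithmic memory and the matching memory lower bound are new.

Section 2 collects the tools. Section 3 contains the algorithm and its analysis, and Section 4 the example and the lower bounds.

## 2. Preliminaries

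We denote by $P_S$ the metric projection onto a nonempty closed convex set $S$. The first two lemmas are standard [17].

**Lemma 1.** *For $x\in\mathbb H$ and $p\in S$,*
$$\langle p-P_Sx,P_Sx-x\rangle\ge0\quad\text{and}\quad\|P_Sx-p\|^2\le\|x-p\|^2-\|x-P_Sx\|^2.$$

**Lemma 2.** *Let $\varphi:S\to\mathbb R$ be convex and lower semicontinuous, $\rho>0$ and $v\in\mathbb H$. Then $\varphi+\frac1{2\rho}\|\cdot-v\|^2$ has a unique minimizer $y$ on $S$, and*
$$\rho(\varphi(u)-\varphi(y))\ge\langle v-y,u-y\rangle\qquad\forall u\in S.$$

We also use the affine form of Farkas' lemma.

**Lemma 3.** *Let $h,h_1,\dots,h_r$ be affine functions on $\mathbb R^2$. If the set $\{h_1\ge0,\dots,h_r\ge0\}$ is nonempty and $h\ge0$ on it, then $h=\nu_0+\sum_{i=1}^r\nu_ih_i$ for some $\nu_0,\dots,\nu_r\ge0$.*

**Definition 1.** The *2-variation* of a sequence $\{x^k\}$ is
$$V=\sup_{k_0<k_1<\dots<k_r}\Big(\sum_{i=1}^r\|x^{k_i}-x^{k_{i-1}}\|^2\Big)^{1/2}.$$
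Its *number of $\varepsilon$-jumps* $N_\varepsilon$ is the supremum of all $r$ for which there are indices $j_1<k_1\le j_2<k_2\le\dots\le j_r<k_r$ with $\|x^{k_i}-x^{j_i}\|\ge\varepsilon$ for every $i$.

Clearly $\varepsilon^2N_\varepsilon\le V^2$. The indices here need not be consecutive. In particular, $V<\infty$ implies strong convergence, whereas $\sum_k\|x^{k+1}-x^k\|^2<\infty$ does not.

## 3. Main results

Let $E=C$ or $E=\mathbb H$. Let $f:E\times E\to\mathbb R$ with $f(x,x)=0$, and let $T:E\to\mathbb H$.

**Assumptions $\mathcal B$.**

- $(B_1)$ For each $y\in C$, $f(\cdot,y)$ is upper semicontinuous on $C$ in the norm topology.
- $(B_2)$ For each $x\in E$, $f(x,\cdot)$ is convex and lower semicontinuous on $E$.
- $(B_3)$ $f(y,p)\le0$ for all $y\in C$ and $p\in\Omega$.
- $(B_4)$ There is $L>0$ such that, for all $x,y,z\in E$,
$$f(x,z)\le f(x,y)+f(y,z)+L(\|x-y\|^2+\|y-z\|^2).$$
- $(B_5)$ $\|Tx-p\|\le\|x-p\|$ for all $x\in E$ and $p\in\Omega$. Moreover, if $v^k\in E$, $v^k\to v$ and $Tv^k\to v$ in norm, then $Tv=v$.

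The assumptions of [5] imply $\mathcal B$ with $E=C$. The half-space step in [5] evaluates the data at points that may lie outside $C$, and the case $E=\mathbb H$ covers that situation.

To an iterate $x^j$ we attach the set
$$
\begin{aligned}
W_j&=\{p:\langle p-x^j,x^j-x^g\rangle\ge0\}\\
&=\{p:\|p-x^j\|^2\le\|p-x^g\|^2-\|x^j-x^g\|^2\}.
\end{aligned}\tag{3.1}
$$

**Algorithm 3.1**

**Initialization.** Choose $x^0=x^g\in\mathbb H$, $\rho_0>0$, $\delta\in(0,1)$ and $\theta>0$. Set $J_0=\{0\}$ and $s_0=0$.

**Iteration $k$** $(k=0,1,\dots)$.

*Step 1.* Put $v^k=P_E(x^k)$ and
$$y^k=\operatorname{argmin}\Big\{f(v^k,y)+\frac1{2\rho_k}\|y-v^k\|^2:y\in C\Big\}.$$

*Step 2.* If $E=C$, let $H_k=C$. If $E=\mathbb H$, choose $w^k\in\partial_2f(v^k,y^k)$ such that $v^k-\rho_kw^k-y^k$ is normal to $C$ at $y^k$, and let
$$H_k=\{u:\langle v^k-\rho_kw^k-y^k,u-y^k\rangle\le0\}.$$
Compute
$$z^k=\operatorname{argmin}\Big\{f(y^k,y)+\frac1{2\rho_k}\|y-v^k\|^2:y\in H_k\Big\},$$
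$$e_k=\|v^k-y^k\|^2+\|y^k-z^k\|^2,\qquad\Delta_k=f(v^k,z^k)-f(v^k,y^k)-f(y^k,z^k).$$
Set $\rho_{k+1}=\min\{\rho_k,\delta e_k/(2\Delta_k)\}$ if $\Delta_k>0$, and $\rho_{k+1}=\rho_k$ otherwise.

*Step 3.* Define
$$
\begin{aligned}
C_k^f&=\{p:\|z^k-p\|^2+\|x^k-v^k\|^2+e_k-2\rho_k\Delta_k\le\|x^k-p\|^2\},\\
C_k^T&=\{p:\|Tv^k-p\|\le\|x^k-p\|\}.
\end{aligned}
$$
Let $x^{k+1}$ be the projection of $x^g$ onto $C_k^f\cap C_k^T\cap\bigcap_{j\in J_k}W_j$.

*Step 4.* Put
$$s_{k+1}=\Big(1+\theta\,\frac{k+1}{k+2}\Big)\|x^{k+1}-x^g\|^2.$$
Start with the ordered list $J_k\cup\{k+1\}$. As long as it has three consecutive members $a<b<c$ with
$$s_c-s_a\le\theta(s_{k+1}-s_c),\tag{3.2}$$
delete $b$. The remaining list is $J_{k+1}$.

**Remark 1.** If $E=\mathbb H$, then $f(v^k,\cdot)$ is continuous, so $w^k$ exists by the subdifferential sum rule. All constraints in Step 3 are affine in $p$, so that step is a quadratic program with $|J_k|+2$ dual variables. An iteration solves two proximal subproblems, as in [5], and evaluates $T$ once.

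**Theorem 1.** *Suppose that Assumptions $\mathcal B$ hold and $\Omega\ne\emptyset$. Then Algorithm 3.1 is well defined, and the following statements hold.*

*(i) The sequences $\{x^k\}$, $\{y^k\}$, $\{z^k\}$ converge strongly to the unique point of $\Omega$ nearest to $x^g$.*

*(ii) The sequence $\{x^k\}$ satisfies*
$$V\le\kappa D,\qquad N_\varepsilon\le\frac{\kappa^2D^2}{\varepsilon^2}\quad\forall\varepsilon>0,\qquad\text{where }\kappa=1+\theta+\sqrt{\theta(1+\theta)}.$$

*(iii) For every $k\ge1$,*
$$|J_k|\le5+2\log_{1+\theta}\frac{k(k+1)}\theta.$$

We prepare the proof with two lemmas. Write $d_k=\|x^k-x^g\|^2$.

**Lemma 4.** *For every $k$, we have $\Omega\subset C_k^f\cap C_k^T\cap W_k$ and $d_k\le D^2$. Moreover, for all $u\in C$,*
$$\rho_kf(y^k,u)+\rho_k\Delta_k\ge\langle v^k-y^k,z^k-y^k\rangle+\langle v^k-z^k,u-z^k\rangle.\tag{3.3}$$

*Proof.* In both cases of Step 2 we have $C\subset H_k$ and
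$$\rho_k\big(f(v^k,z^k)-f(v^k,y^k)\big)\ge\langle v^k-y^k,z^k-y^k\rangle.$$
For $E=C$ this is Lemma 2. For $E=\mathbb H$ it follows from the subgradient inequality and $z^k\in H_k$. Lemma 2 also gives, for $u\in C$,
$$\rho_k\big(f(y^k,u)-f(y^k,z^k)\big)\ge\langle v^k-z^k,u-z^k\rangle.$$
The sum of these two inequalities is (3.3).

Take $u=p\in\Omega$. Twice the right side of (3.3) equals $e_k+\|z^k-p\|^2-\|v^k-p\|^2$. Hence, by $(B_3)$ and Lemma 1,
$$\|z^k-p\|^2+e_k-2\rho_k\Delta_k\le\|v^k-p\|^2\le\|x^k-p\|^2-\|x^k-v^k\|^2.$$
Thus $p\in C_k^f$. Similarly, $\|Tv^k-p\|\le\|v^k-p\|\le\|x^k-p\|$ gives $p\in C_k^T$.

We have $W_0=\mathbb H$. If $\Omega\subset W_j$ for all $j\le k$, then the set in Step 3 contains $\Omega$. So $x^{k+1}$ exists and $d_{k+1}\le D^2$, and Lemma 1 yields $\Omega\subset W_{k+1}$. Induction completes the proof. ∎

**Lemma 5.** *The sequence $\{s_k\}$ is nondecreasing, statement (iii) of Theorem 1 holds, and*
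$$\|x^k-x^j\|\le\big(\sqrt{1+\theta}+\sqrt\theta\big)\sqrt{s_k-s_j}\qquad(j<k).\tag{3.4}$$

*Proof.* Step 4 never deletes the first or the last member of the list, so $0,k\in J_k$. Thus $x^{k+1}\in W_k$, and (3.1) shows that $\{d_k\}$ is nondecreasing. By the definition of $s_k$,
$$s_k-s_j\ge d_k-d_j\ge0\quad(j<k),\qquad s_k-s_{k-1}\ge\frac{\theta d_k}{k(k+1)}.\tag{3.5}$$

A deleted index never returns. So if $a\in J_{k-1}$ and $a<i\le k$, then $a\in J_{i-1}$ and $x^i\in W_a$. By (3.1) and (3.5),
$$\|x^i-x^a\|^2\le s_i-s_a\qquad(a\in J_{k-1},\ a<i\le k).\tag{3.6}$$
This proves (3.4) when $j\in J_{k-1}$.

Otherwise $a<j<c$ for two neighbors $a,c$ in $J_{k-1}$. They became neighbors through a deletion. By (3.2) and the monotonicity of $\{s_k\}$,
$$s_j-s_a\le s_c-s_a\le\theta(s_k-s_c)\le\theta(s_k-s_j).$$
Consequently $s_k-s_a\le(1+\theta)(s_k-s_j)$. Applying (3.6) with $i=j$ and with $i=k$, and then the triangle inequality, gives (3.4).

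For (iii), write $J_k=\{j_0<\dots<j_r\}$. If $d_k=0$, then (3.2) holds for every triple and $|J_k|=2$. Suppose $d_k>0$. No triple in $J_k$ can be reduced, so
$$s_k-s_{j_{i-2}}>(1+\theta)(s_k-s_{j_i})\qquad(2\le i\le r).$$
Put $m=\lfloor(r-1)/2\rfloor$. Iterating from $i=r-1$ and using (3.5), we obtain
$$(1+\theta)d_k\ge s_k\ge(1+\theta)^m(s_k-s_{j_{r-1}})\ge(1+\theta)^m\frac{\theta d_k}{k(k+1)}.$$
Since $|J_k|=r+1\le2m+3$, statement (iii) follows. ∎

*Proof of Theorem 1.* By Lemma 4, $0\le s_k\le(1+\theta)D^2$. Squaring (3.4) and summing along any increasing sequence of indices gives
$$V^2\le\big(\sqrt{1+\theta}+\sqrt\theta\big)^2(1+\theta)D^2=\kappa^2D^2.$$
This proves (ii). It also shows that $x^k$ converges strongly to some point $\bar x$. It remains to identify $\bar x$.

By $(B_4)$, $\Delta_k\le Le_k$. Hence $\{\rho_k\}$ is nonincreasing and bounded below by $\min\{\rho_0,\delta/(2L)\}$, so that $\rho_k/\rho_{k+1}\to1$. The step size rule gives $2\rho_{k+1}\Delta_k\le\delta e_k$. Since $x^{k+1}\in C_k^f$,
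$$\|x^k-v^k\|^2+\Big(1-\delta\frac{\rho_k}{\rho_{k+1}}\Big)e_k\le\|x^k-x^{k+1}\|^2\to0.$$
Therefore $e_k\to0$, and $v^k$, $y^k$, $z^k$ all converge to $\bar x$. In particular $\bar x\in C$.

From $x^{k+1}\in C_k^T$ we get $Tv^k\to\bar x$, and so $T\bar x=\bar x$ by $(B_5)$. For fixed $u\in C$, inequality (3.3) and $\Delta_k\le Le_k$ give $\liminf_kf(y^k,u)\ge0$. By $(B_1)$, $f(\bar x,u)\ge0$. Thus $\bar x\in\Omega$.

Finally, every $p\in\Omega$ lies in every $W_k$. Passing to the limit in (3.1) yields
$$\|p-\bar x\|^2\le\|p-x^g\|^2-\|\bar x-x^g\|^2.$$
So $\bar x$ is the unique point of $\Omega$ nearest to $x^g$. ∎

The jump bound gives an explicit rate of metastability.

**Corollary 1.** *Under the hypotheses of Theorem 1, let $\varepsilon>0$ and let $n_0<n_1<\cdots$ be any indices. Then, for some $i\le\kappa^2D^2/\varepsilon^2$, we have $\|x^k-x^j\|<\varepsilon$ for all $j,k\in[n_i,n_{i+1}]$.*

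*Proof.* Otherwise $N_\varepsilon\ge\lfloor\kappa^2D^2/\varepsilon^2\rfloor+1$, contrary to Theorem 1(ii). ∎

Lemma 5 does not use the form of the cuts, so constraints may also arrive in an arbitrary order.

**Corollary 2.** *Let countably many pairs $(f_i,T_i)$ satisfy Assumptions $\mathcal B$ with*
$$\Omega=\bigcap_i\big(Sol(C,f_i)\cap Fix(T_i)\big)\ne\emptyset.$$
*At iteration $k$ use the pair $i(k)$, where each index occurs infinitely often. Give each pair its own step size, updated only when that pair is used. Then the conclusions of Theorem 1 about $\{x^k\}$ and $J_k$ hold.*

*Proof.* Lemmas 4 and 5 are unchanged, so $V\le\kappa D$ and $x^k\to\bar x$. For each $i$, apply the identification of the limit along the subsequence $\{k:i(k)=i\}$. ∎

## 4. Examples and lower bounds

In this section $f=0$ and $C=E=\mathbb H$, so that $\Omega=Fix(T)$. We call $T$ *admissible* if it is quasi-nonexpansive, has a fixed point, and $I-T$ is demiclosed at zero. Such instances satisfy both the assumptions of [5] and Assumptions $\mathcal B$. An admissible mapping need not be continuous.

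**Example 1.** Fix any parameters allowed in [5]. We use only that $\alpha_k,\beta_k,\gamma_k$ are positive with sum 1, $\inf_k\gamma_k>0$, $\mu_k\in[0,1]$, $\lambda_k\in(0,1)$ and $\sum_k\lambda_k=\infty$. For every $n$ we construct a continuous admissible $T:\mathbb R\to\mathbb R$ for which $D=1$ and the iteration (1.2) has $N_{1/2}\ge n$.

Take $x^0=x^g=1$ and $T1=1/2$. Here $z^k=x^k$, and $x^1\in(0,1)$. For $k\ge1$ we prescribe $T$ at the points $x^k<t^k$ in one of two ways.

- *Descent.* Choose $Tx^k\in(0,x^k)$ and $Tt^k\in(0,x^k/2)$. Then $x^{k+1}\le(1-\gamma_k/2)x^k$.
- *Ascent.* With $\eta_k=\gamma_k\lambda_k/8$, choose $Tx\in((1-\eta_k)x,x)$ for $x=x^k$ and $x=t^k$. If $x^k\le3/4$, then
$$x^{k+1}\ge(1-\eta_k)\big(x^k+\gamma_k\lambda_k(1-x^k)\big)\ge x^k+\eta_k.$$

In both cases $x^{k+1}\in(0,1)$. By avoiding finitely many values of $Tt^k$, we ensure that $T$ has not yet been prescribed at $x^{k+1}$ or $t^{k+1}$.

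Descend until $x^k<1/4$, and then ascend until $x^k>3/4$. Each phase is finite, because $\inf_k\gamma_k>0$ and $\sum_k\eta_k=\infty$. Repeat this $n$ times.

Now set $T0=0$, interpolate linearly on $[0,1]$, and extend $T$ by constants outside $[0,1]$. Then $Tx=0$ for $x\le0$ and $0<Tx<x$ for $x>0$. Hence $T$ is admissible with $Fix(T)=\{0\}$, and $N_{1/2}\ge n$.

Next we consider arbitrary *deterministic methods*. Such a method starts at $x^0=x^g$ and evaluates $T$ finitely many times before producing each further iterate. All its choices depend only on the values already received.

**Theorem 2.** *Let $\mathbb H=\mathbb R^3$ and $x^g=0$. Suppose that a deterministic method converges to $P_\Omega(x^g)$ for every admissible $T$. Then, for every $n\ge1$ and $\vartheta\in(0,1)$, there is an admissible $T$ with $D>0$ and*
$$N_\varepsilon\ge n\qquad\text{for }\varepsilon=\vartheta D/\sqrt n.$$

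Thus the jump bound of Theorem 1 cannot hold with $\kappa<1$. Nor can the $q$-variation be bounded by a constant multiple of $D$ for any $q<2$.

*Proof.* Put $p_0=0\in\mathbb R^2$. For $1\le j\le n$, let $p_j$ have polar coordinates $(\sqrt j,\phi_j)$, where
$$\phi_1=0,\qquad\phi_{j+1}-\phi_j=(-1)^j\arctan(1/\sqrt j).$$
Then $\|p_{j+1}-p_j\|=1$. For $l>j\ge1$, the alternating series estimate gives $|\phi_l-\phi_j|\le\arctan(1/\sqrt j)$, and therefore $\langle p_l,p_j\rangle\ge j$. So $p_j$ is the point of least norm in $F_j=\operatorname{conv}\{p_j,\dots,p_n\}$.

We answer the queries adaptively. We maintain a nondegenerate closed interval $S$, initially $[0,\eta]$ with $\eta>0$ small. *Rule $j$* answers a new query $(a,b)\in\mathbb R^2\times\mathbb R$ as follows. Replace $S$ by a nondegenerate closed subinterval, at most half as long, that omits $b$. Then return $P_{F_j\times S}(a,b)$. A repeated query receives its earlier answer. We also halve $S$ after each iterate.

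Suppose that rules with indices below $j$ are used for a finite time, and rule $j$ forever after. The intervals shrink to a point $\omega$. Let $\Omega_j=F_j\times\{\omega\}$. Define $T$ by the given answers at the queried points, and by $T=P_{\Omega_j}$ elsewhere.

Each answer is the projection onto a convex set that contains $\Omega_j$ and omits the query. Hence $T$ is quasi-nonexpansive and $Fix(T)=\Omega_j$. If $u^i-Tu^i\to0$, then each queried point occurs only finitely often in $\{u^i\}$, and so $\operatorname{dist}(Tu^i,\Omega_j)\to0$. Thus $T$ is admissible, and the method converges to $(p_j,\omega)$.

Consequently, under rule $j$ the method eventually produces a new iterate $x^{k_j}$ whose first two coordinates are within $\eta$ of $p_j$. Begin with rule 1. At time $k_j$ switch to rule $j+1$ if $j<n$, and keep rule $n$ forever. For the final mapping, $n\le D^2\le n+\eta^2$. With $k_0=0$, we have $\|x^{k_j}-x^{k_{j-1}}\|\ge1-2\eta$ for $1\le j\le n$. A sufficiently small $\eta$ gives the result. ∎

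We turn to memory. A *hybrid method* starts from $x^0=x^g$ and $Q_0=\mathbb H$, and computes
$$x^{k+1}=P_{Q_k\cap W_k\cap C_k^T}(x^g),\qquad Q_{k+1}\supset Q_k\cap W_k\cap C_k^T,\tag{4.1}$$
where $C_k^T=\{p:\|Tx^k-p\|\le\|x^k-p\|\}$. The set $Q_{k+1}$ is an intersection of finitely many closed half-spaces, chosen by any deterministic rule from the data seen so far. Constraints may therefore be aggregated as well as discarded. The method has *memory at most $M$ up to time $k$* if, for every admissible $T$, each of $Q_0,\dots,Q_k$ is given by at most $M$ half-spaces.

Haugazeau's method and the shrinking projection method are hybrid methods. So is Algorithm 3.1, with $Q_k=\bigcap_{j\in J_k\setminus\{k\}}W_j$.

**Theorem 3.** *Let $\mathbb H=\mathbb R^2$ and $x^g=0$, and let $M\ge0$ and $K\ge20$ be integers. If a hybrid method has memory at most $M$ up to time $K^{4M+7}$, then there are an admissible $T$ with $D>0$ and a number $\varepsilon>0$ such that*
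$$\varepsilon^2N_\varepsilon\ge\frac{K}{60000}\,D^2.$$

*Proof.* Put $\ell=2(M+1)$ and $n=400K^{2\ell}$, so that $n+1\le K^{4M+7}$. We superpose $\ell$ zigzag motions of different sizes, as in a Takagi function, and show that each stored half-space needs to stop only one of them at a time.

*Step 1: reduction to parabolas.* We shall choose $\xi^1,\dots,\xi^{n+1}\in[0,2K^\ell]$ successively, and force the iterates to be
$$x^k=(a_k,b_k),\qquad a_k=\frac{\xi^k}{2\sqrt n},\qquad b_k>0,\qquad\|x^k\|^2=4+\frac kn.$$
Note that $0\le a_k\le1/20$ and $b_k\ge1.9$. For $1\le j\le k\le n+1$,
$$|b_k-b_j|=\frac{|(k-j)/n-(a_k^2-a_j^2)|}{b_k+b_j}\le\frac13\Big(\frac{k-j}n+|a_k-a_j|\Big).$$
Since $(k-j)/n\le1$, it follows that $\|x^k-x^j\|^2\le\frac{k-j}{2n}+2(a_k-a_j)^2$. With $q_j(\xi)=j+(\xi-\xi^j)^2$, we obtain
$$2\langle x^k-x^j,x^j\rangle=\frac{k-j}n-\|x^k-x^j\|^2\ge\frac{k-q_j(\xi^k)}{2n}.\tag{4.2}$$

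The point $p=(0,3)$ lies in every $W_k$, because $3b_k>\|x^k\|^2$. Also $x^k\notin W_{k+1}$, because $\|x^k\|<\|x^{k+1}\|$. For $0\le k\le n$, define $Tx^k$ as the reflection of $x^k$ in the boundary of $W_{k+1}$. Set $T=p$ at all other points.

Then $T$ is quasi-nonexpansive with $Fix(T)=\{p\}$, so $D=3$. If $u^i-Tu^i\to0$, then eventually $Tu^i=p$, and hence $u^i\to p$. Thus $T$ is admissible. The same holds for any initial segment of the construction, so the memory bound applies throughout. Moreover $C_k^T=W_{k+1}$. Therefore (4.1) does produce $x^{k+1}$, provided that $x^{k+1}\in Q_k\cap W_k$. For $k=0$ this condition is automatic.

At time $k\ge1$, we attach to $W_k$ and to each half-space of $Q_k$ a probability vector $w$ on $\{1,\dots,k\}$, such that the half-space contains
$$\Big\{u:\sum_jw_j\langle u-x^j,x^j\rangle\ge0\Big\}.$$
To $W_k$ we attach the unit mass at $k$. The other vectors exist by induction, using (4.1) and Lemma 3; the relevant polyhedra are nonempty since they contain $p$. Lemma 3 also lets us take each vector at time $k+1$ to be a convex combination of the vectors at time $k$ and the unit mass at $k+1$.

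Let $\mathcal P_k$ consist of the corresponding parabolas $q=\sum_jw_jq_j$. There are at most $M+1$ of them. Each member of $\mathcal P_{k+1}$ is a convex combination of $q_{k+1}$ and the members of $\mathcal P_k$. By (4.2), it suffices to arrange that
$$q(\xi^{k+1})\le k+1\qquad\forall q\in\mathcal P_k.\tag{4.3}$$

*Step 2: the choice of $\xi^k$.* We keep counters $\zeta_d\in[0,K^d]$ for $1\le d\le\ell$, all zero at time 1. At each move, counter $d$ is either frozen or advances by
$$v_d=\frac1{100K^{d-1}},$$
sweeping its interval back and forth. We use the same formula for $v_{\ell+1}$. Put
$$Z_d=\zeta_d+\dots+\zeta_\ell,\qquad Z_{\ell+1}=0,$$
and let $\xi^k$ be the value of $Z_1$ at time $k$. Set $u_1=0$ and $u_d=2K^{d-1}$ for $2\le d\le\ell+1$. Then
$$0\le Z_d-Z_e\le u_e\qquad(d\le e).\tag{4.4}$$

Every parabola under consideration has the form $q(\xi)=h+(\xi-m)^2$ with $m\in[0,u_{\ell+1}]$. Write $r_d=|Z_d-m|$, and define
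$$G_d(q)=q(Z_d)+4u_dr_d-5u_d^2=h+(r_d+2u_d)^2-9u_d^2.$$
The vertex $m$ depends affinely on $q$, so the first expression shows that $G_d$ is convex in $q$. We shall need the implication
$$d<e\le\ell\ \text{ and }\ r_e\ge8u_e\quad\Longrightarrow\quad G_d(q)\le G_e(q).\tag{4.5}$$
Indeed, (4.4) gives $r_d+2u_d\le r_e+\frac32u_e$. Hence $G_e(q)-G_d(q)\ge r_eu_e+\frac74u_e^2-9u_e^2\ge0$.

We maintain the following invariant at time $k$:
$$G_d(q)\le k\qquad\forall q\in\mathcal P_k,\quad1\le d\le\ell.\tag{4.6}$$
The newest parabola $q_k$ always satisfies it, since for this parabola $h=k$ and $r_d\le u_d$. In particular, (4.6) holds at time 1.

Assume (4.6) at time $k$. For $q\in\mathcal P_k$, let $e(q)$ be the largest $e\le\ell$ with $r_e\ge9u_e$. It exists because $u_1=0$. **Freeze the counters $e(q)$, $q\in\mathcal P_k$, and advance all the others.**

Fix $q\in\mathcal P_k$ and write $e=e(q)$. Before the move, $r_d<9u_d$ for $e<d\le\ell+1$; for $d=\ell+1$ this follows from $m\le u_{\ell+1}$. We distinguish three cases.

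- If $e<d\le\ell$, then $r_d+2u_d\le11u_d$, and $Z_d$ moves by at most $2v_d$. So $G_d(q)$ increases by at most $44u_dv_d+4v_d^2<1$, because $u_dv_d=1/50$.
- If $d=e$, then (4.4) gives $r_e+2u_e\le r_{e+1}+u_{e+1}+2u_e\le11u_{e+1}$. Since counter $e$ is frozen, $Z_e$ moves by at most $2v_{e+1}$. The same computation shows that $G_e(q)$ increases by less than 1.
- If $d<e$, then after the move $r_e\ge9u_e-2v_{e+1}\ge8u_e$. By (4.5), the new value of $G_d(q)$ is at most the new value of $G_e(q)$.

Thus, after the move, $G_d(q)\le k+1$ for all $d$ and all $q\in\mathcal P_k$. For $d=1$ this is (4.3). By convexity of $G_d$, the invariant (4.6) holds at time $k+1$.

*Step 3: counting jumps.* In each of the $n$ moves, at most $M+1=\ell/2$ counters are frozen. Hence some counter $d$ advances at least $n/2$ times. One sweep of its interval takes $t=100K^{2d-1}$ advances, and $n/(2t)$ is an integer. Its first $n/(2t)$ sweeps occupy nonoverlapping time intervals of total length at most $n$. Therefore at least $n/(4t)$ of them last no more than $4t$ iterations.

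During such a sweep, $\zeta_d$ changes by $K^d$. The finer part $Z_1-Z_d$ changes by at most $2K^{d-1}$. The coarser part $Z_{d+1}$ changes by at most $4t\cdot2v_{d+1}=8K^{d-1}$. Since $K\ge20$, the sum $Z_1$ changes by at least $K^d/2$. So the iterate moves by at least $\varepsilon=K^d/(4\sqrt n)$, and
$$\varepsilon^2N_\varepsilon\ge\frac{K^{2d}}{16n}\cdot\frac n{4t}=\frac K{6400}=\frac{K}{57600}\,D^2.\qquad∎$$

**Corollary 3.** *Let $B\ge12$ and $k\ge1$.*

*(i) Suppose that a hybrid method in $\mathbb R^2$ satisfies $\varepsilon^2N_\varepsilon\le BD^2$ for all admissible $T$ and all $\varepsilon>0$. If it has memory at most $M$ up to time $k$, then*
$$M>\frac{\log k}{4\log(60001B)}-\frac74.$$

*(ii) Under the hypotheses of Theorem 1, Algorithm 3.1 with a suitable $\theta=\theta(B)$ satisfies $V^2\le BD^2$ and*
$$|J_k|\le5+\frac{16\log(k+1)}{\log B}.$$

*Proof.* For (i), take $K=\lfloor60000B\rfloor+1$. Theorem 3 forces $k<K^{4M+7}$.

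For (ii), choose $\theta\ge1$ with $\kappa^2=B$. This is possible because $(2+\sqrt2)^2<12$. Then $B\le4(1+\theta)^2\le(1+\theta)^4$, and Theorem 1 applies. ∎

## 5. Conclusion

Under hypotheses weaker than those of [5], strong convergence to the nearest common solution can be obtained together with a 2-variation bound whose exponent and limiting constant are optimal. The Ishikawa scheme (1.2) has no such bound. The price is a quadratic program with logarithmically many constraints, and within the class (4.1) this number has the optimal order.

The variation bound limits how often the iterates move by a given amount. It does not say when the last such move occurs. The memory lower bound concerns the iterates of hybrid methods, and makes no claim about schemes outside (4.1).
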